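\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}

\title{Minimum-Time Complete Activation of Directed Networks\\ with Random Meeting Delays: A $(\log^* k+O(1))$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-critical influence maximization asks for $k$ seeds that activate as many nodes as possible by a deadline. We study the converse problem: find $k$ seeds that minimize the expected time until \emph{every} node is active. The network is an arbitrary directed graph, any node may be a seed, and every edge transmits after an independent random delay with nondecreasing hazard rate. This includes the Independent Cascade model with Meeting events when all influence probabilities are $1$. We give a randomized polynomial-time algorithm that uses at most $k$ seeds and has approximation ratio $\log^*k+O(1)$. Under a standard complexity assumption this is optimal up to the additive constant, even for deterministic delays. The proof shows that a few extra seeds make most failure probabilities polynomially small, and then pays for these seeds within the original budget. The additive constant and the exponent of the running time are large.
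\end{abstract}

\section{Introduction}

A message given to a few members of a social network can reach many others by word of mouth. Domingos and Richardson~\cite{DR} asked how to choose these members, called \emph{seeds}, and Kempe et al.~\cite{KKT} formulated the question as influence maximization. Chen, Lu and Zhang~\cite{CLZ} added delays and deadlines. In their \emph{Independent Cascade model with Meeting events} (IC-M), a node can influence a neighbor only when the two meet, which happens in each step with a given probability. They showed that the greedy algorithm obtains a $1-1/e$ fraction of the best possible spread by any deadline.

For some campaigns a fraction of the audience is not enough. Suppose that an organization must pass a safety warning to all of its members and can brief only $k$ of them in person. It wants the last member to hear as early as possible, so the deadline becomes the objective. We call the problem of choosing $k$ seeds to minimize the expected time of the last activation \emph{minimum-time complete activation}.

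If all meeting probabilities are $1$, this is the asymmetric $k$-center problem, whose approximability on $n$ nodes is of order $\log^* n$~\cite{PV,Chuzhoy}. Here $\log^*x$ is the number of times $\log_2$ must be applied to $x$ to obtain a number at most $1$. Random delays add two difficulties.

First, weak edges add up. Take a clique of $n$ nodes with meeting probability $1$, and one more node $z$. Each clique node has an edge to $z$ with meeting probability $1/n$, and $z$ has one edge into the clique with meeting probability $1/\sqrt n$. A seed in the clique finishes in constant expected time. If each delay is replaced by its mean, the best single seed appears to be $z$, which needs time $\sqrt n+1$.

Second, the objective depends on how the activation times are correlated. Suppose that each of $k$ nodes is activated with probability $1/2$ per step. The last of them waits $\Theta(\log k)$ steps if these events are independent, and $O(1)$ steps if all of them wait for the same meeting. Thus a guarantee for each node separately can lose a logarithmic factor.

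We prove that these difficulties cost only an additive constant in the approximation ratio. On every directed network with independent delays of nondecreasing hazard rate, a randomized polynomial-time algorithm finds at most $k$ seeds whose expected completion time is at most $\log^*k+O(1)$ times the optimum (Theorem~\ref{thm:main}). It needs only samples of the delays and a bound on their means. We assume that every edge eventually transmits, which for IC-M means that all influence probabilities are $1$.

The proof has three parts. Section~\ref{sec:hubs} shows that if a seed set completes by time $t$ with constant probability, then $h$ extra seeds reduce the average failure probability of the nodes to $O(1/\sqrt h)$ at a slightly later time. This replaces a statement about correlated events by one about single nodes. Section~\ref{sec:complete} uses it to shrink a large seed set repeatedly, at the cost of about one optimal time span per step, until the budget is exceeded by a factor of at most $7/6$. Section~\ref{sec:budget} removes this excess.

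\subsection{Related Work}

Most work on influence maximization concerns the expected number of activated nodes. This includes the continuous-time model of Gomez-Rodriguez and Sch\"olkopf~\cite{GS}, the reverse sampling method of Borgs et al.~\cite{BBCL}, and its recent budget-independent versions~\cite{Sed,Zhang}.

Goyal et al.~\cite{GBLV} introduced MINTIME, which asks for the earliest time at which a given expected spread can be reached. They attain the optimal time with a logarithmic factor more seeds and a small shortfall in spread. Some such relaxation is necessary when only part of a directed network must be reached: G{\o}rtz and Wirth~\cite{GW} showed that asymmetric $k$-center with outliers has no finite approximation ratio unless $\mathrm{P}=\mathrm{NP}$. Ni et al.~\cite{NXL} proposed the expected complete influence time as an objective in a related model and gave heuristics. Rowe and Mitavskiy~\cite{RM} bounded the propagation time from a single source. We know of no published approximation guarantee for our objective on directed networks with random delays that respects the budget.

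For asymmetric $k$-center, Panigrahy and Vishwanathan~\cite{PV} obtained ratio $O(\log^*n)$, Archer~\cite{Archer} obtained $O(\log^*k)$, and Chuzhoy et al.~\cite{Chuzhoy} proved a lower bound of $\log^*n-O(1)$. Our outline comes from~\cite{PV}: choose vertices that capture optimal centers, show that the remaining centers are redundant, and apply set cover recursively. The use of a fractional solution to replace $n$ by $k$ comes from~\cite{Archer}. With random delays a choice may fail to capture a center, and the algorithm cannot tell when this happens. Section~\ref{sec:budget} is devoted to this problem.

We use a correlation inequality of van den Berg and Kahn~\cite{BK,BHK}. The variance computation in Section~\ref{sec:hubs} adapts Aldous's argument for increasing set-valued processes~\cite{Aldous}. Sadeh et al.~\cite{SCK} proved a related variance bound for influence spread.

\section{Minimum-Time Complete Activation}

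\subsection{Model and Problem Definition}

The network is a directed graph $G=(V,E)$ with $n$ nodes. Each edge $e$ has an independent \emph{delay} $W_e$ with values in $\{1,2,\dots\}$. Seeds are active at time $0$. If $u$ becomes active at time $s$, then an edge $e=(u,v)$ makes $v$ active by time $s+W_e$. We call an outcome of all the delays a \emph{world}. In a given world, the activation time $T_v(S)$ of $v$ from seed set $S$ is the shortest-path distance from $S$ to $v$.

We assume that the delays have \emph{nondecreasing hazard rate}. That is,
\[
\lambda_e(t)=\Pr[W_e>t\mid W_e>t-1]
\]
is nonincreasing in $t\ge1$, where $\lambda_e(t)=0$ if the condition has probability zero. This holds for constant, geometric, and more generally log-concave delays. IC-M with influence probabilities $1$ is the case in which $W_{uv}$ is geometric with the meeting probability $m(u,v)$ as its parameter. The variant in which $u$ tries again at every meeting, with success probability $p(u,v)$, is also covered, with parameter $m(u,v)p(u,v)$.

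For $S,B\subseteq V$, define
\[
T(S,B)=\max_{v\in B}T_v(S),\qquad D(S,B)=\E[T(S,B)],\qquad D(S)=D(S,V),
\]
with $T(S,\emptyset)=0$. The problem is to approximate $\OPT=\min_{|S|\le k}D(S)$. We assume $1\le k<n$ and $\OPT<\infty$, as the other cases are trivial.

The input consists of $G$, $k$, a sampler for each delay, and a bound $\Delta\ge\max_e\E[W_e]$. Summing the delays over a spanning forest gives $1\le\OPT\le n\Delta$. \emph{Polynomial time} means polynomial in $n$, $\log\Delta$ and the time to draw a sample.

\begin{theorem}[Chuzhoy et al.~\cite{Chuzhoy}]\label{thm:hard}
There is a constant $C'$ such that no randomized polynomial-time algorithm has ratio $\log^*n-C'$, even when all delays are $1$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.
\end{theorem}

This is their gap reduction for asymmetric $k$-center. To pass to unit delays, guess the optimal radius and put an edge on each ordered pair within that distance. Our main result matches this bound.

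\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Given a directed network with independent delays of nondecreasing hazard rate, a budget $k$, and $\delta>0$, Algorithm~\ref{alg:main} returns a set $S$ with $|S|\le k$ such that, with probability at least $1-\delta$,
\[
D(S)\le(\log^*k+C)\cdot\OPT.
\]
It runs in polynomial time, with polynomial dependence on $\log(1/\delta)$.
\end{theorem}

\subsection{Properties of the Model}

We first describe the process by independent events indexed by time. Since $\lambda_e$ is nonincreasing, there are numbers $m_{e,\ell}\in[0,1]$ with $\prod_{\ell\le t}(1-m_{e,\ell})=\lambda_e(t)$ for all $t\ge1$. The \emph{time-expanded graph} has vertices $(v,s)$ for $v\in V$ and $s\ge0$. One may always wait, moving from $(v,s)$ to $(v,s+1)$. For each $e=(u,v)$, $s\ge0$ and $\ell\ge1$, there is an \emph{arc} from $(u,s)$ to $(v,s+\ell)$, which is open independently with probability $m_{e,\ell}$. We say that it \emph{departs} at time $s$. For IC-M the open arcs are the meeting events. This graph is used only in the analysis.

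\begin{lemma}\label{lem:expand}
Fix release times $\rho(u)\in\{0,1,\dots,\infty\}$. Let $T_v$ be the first $s$ for which $(v,s)$ is reachable from some $(u,\rho(u))$. Then $(T_v)_{v\in V}$ has the same distribution as $\big(\min_u[\rho(u)+T_v(\{u\})]\big)_{v\in V}$.
\end{lemma}

\begin{proof}
The event $T_u\le s$ depends only on arcs that depart before $s$. So we can generate the process in time order, examining the arcs out of $(u,s)$ only if $T_u\le s$. Each examined arc is fresh. We may therefore draw in advance, for each $e=(u,v)$, independent bits indexed by $(j,\ell)$ with means $m_{e,\ell}$, and use bit $(j,\ell)$ for the arc of length $\ell$ departing at $T_u+j$. Let $W_e$ be the least $j+\ell$ whose bit is $1$. These variables are independent, and
\[
\Pr[W_e>t]=\prod_{i=1}^t\prod_{\ell\le i}(1-m_{e,\ell})=\prod_{i=1}^t\lambda_e(i),
\]
so they have the required distributions. Finally, $T_v=\min\{\rho(v),\min_{(u,v)\in E}(T_u+W_{uv})\}$, which is the shortest-path recurrence.
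\end{proof}

Let $\F_s$ be the $\sigma$-field generated by the arcs that depart before time $s$.

\begin{lemma}[Restarting]\label{lem:restart}
Let $S,B,B'\subseteq V$, and let $t,j\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $A$ is the active set at a finite stopping time $s$, then every $v$ is active by time $s+T'_v(A)$, where $T'$ is a copy of the process independent of $\F_s$.
\item[(b)] $\Pr[T(S,B)>jt]\le\Pr[T(S,B)>t]^j$, and hence $D(S,B)\le t/\Pr[T(S,B)\le t]$.
\item[(c)] $D(S,B')\le D(S,B)+D(S\cup B,B')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use only the arcs that depart at time $s$ or later. For (b), apply (a) at times $t,2t,\dots$, and sum a geometric series. For (c), apply (a) at time $T(S,B)$.
\end{proof}

Define the \emph{reverse set} and the \emph{failure probability} of $v$ by
\[
R_t(v)=\{u:T_v(\{u\})\le t\},\qquad f_t(S,v)=\Pr[T_v(S)>t]=\Pr[R_t(v)\cap S=\emptyset].
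\]
We also need a version in which a set $P$ has a head start of $t_0$ steps:
\begin{equation}\label{eq:F}
F(S,v)=\Pr[\,T_v(P)>t_0+t\text{ and }T_v(S)>t\,].
\end{equation}
For $P=\emptyset$ this is $f_t(S,v)$.

\begin{lemma}\label{lem:submod}
For all $P,t_0,t,v$ and all $S,S'\subseteq V$,
\[
F(S,v)\,F(S',v)\le F(S\cup S',v)\,F(S\cap S',v).
\]
Hence $S\mapsto\min\{\alpha,-\ln F(S,v)\}$ is nonnegative, monotone and submodular for every $\alpha>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:expand}, $F(S,v)$ is the probability that $(v,t_0+t)$ is not reachable from $(P\times\{0\})\cup(S\times\{t_0\})$. The inequality is therefore the van den Berg--Kahn inequality (Lemma~\ref{lem:bk} in Appendix~\ref{app:bk}). It says that the marginal gains of $a(S)=-\ln F(S,v)$ are nonincreasing wherever $a(S)$ is finite. After truncation, the gain of $u$ is $\min\{a(S\cup\{u\})-a(S),\alpha-a(S)\}$ if $a(S)<\alpha$, and $0$ otherwise. This is still nonincreasing in $S$.
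\end{proof}

\paragraph{Estimation.}
By sampling worlds, we can estimate~\eqref{eq:F} to any inverse polynomial additive error. Markov's inequality and Lemma~\ref{lem:restart}(b) give $\Pr[T(S,V)>2jD(S)]\le2^{-j}$, so $\E[T(S,V)^2]=O(D(S)^2)$. A median of sample means therefore estimates $D(S)$ to any inverse polynomial relative error, and $D(S)=\infty$ is detected by graph search. Our algorithms make polynomially many estimates, each from fresh samples. We use enough samples that all are accurate with probability at least $1-\delta/2$, and assume below that they are.

\section{Reducing Failure Probabilities with a Few Hubs}\label{sec:hubs}

A seed set that usually completes on time can still leave every other node with a constant failure probability, because the nodes may all fail together. We show that such joint failures can be removed by adding a few seeds, which we call \emph{hubs}. The number of hubs does not depend on $n$.

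\begin{theorem}\label{thm:hubs}
Let $1\le t'\le t$ be integers, and suppose that $\Pr[T(S,V)\le t']\ge\eta>0$. For every probability distribution $\mu$ on $V$ and every integer $h\ge1$, there is a set $H$ with $|H|\le h$ and
\[
\sum_v\mu(v)f_t(S\cup H,v)\le\frac{t+1}{(t+1-t')\sqrt{\eta h}}.
\]
In particular, the sum is at most $3/\sqrt h$ if $t=2t'$ and $\eta=1/2$.
\end{theorem}

The idea is to add hubs until no single node has much effect. The total lateness of the nodes is then concentrated. Since it is zero with probability at least $\eta$, its mean must be small.

\begin{proof}
Put $\beta=(t+1)/h$ and $\Psi(A)=\sum_v\mu(v)\E[\min\{T_v(A),t+1\}]$. Starting from $H=\emptyset$, add nodes to $H$ as long as some node decreases $\Psi(S\cup H)$ by more than $\beta$. Since $0\le\Psi\le t+1$, we stop with $|H|\le h$. The set $A=S\cup H$ then satisfies
\begin{equation}\label{eq:stable}
\Psi(A)-\Psi(A\cup\{u\})\le\beta\qquad\text{for all }u\in V.
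\end{equation}

Run the time-expanded process from $A$, with activation times $T_v$. Let
\[
\ell(x)=\max\{0,\min\{x,t+1\}-t'\},\qquad Z=\sum_v\mu(v)\,\ell(T_v).
\]
The martingale $M_s=\E[Z\mid\F_s]$ has $M_0=\E[Z]$ and $M_t=Z$. Fix $s<t$ and condition on $\F_s$. Consider the arcs that depart at $s$ from an active node and arrive by time $t$; other arcs departing at $s$ do not affect $Z$. For a set $N$ of these arcs, let $z(N)$ be the expectation of $Z$ over the later arcs when exactly the arcs in $N$ are open. Put $\Gamma(N)=z(\emptyset)-z(N)$. For the random set $N$ of open arcs we have $M_{s+1}=z(N)$. We need three facts.

\emph{(i) $\Gamma$ is monotone and submodular, with $\Gamma(\emptyset)=0$.} Fix the later arcs. A path uses at most one arc departing at $s$. So the decrease in $\ell(T_v)$ caused by $N$ is the maximum of the decreases caused by its single arcs. Now take expectations and sum over $v$.

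\emph{(ii) $\Gamma(\{a\})\le\beta$ for every arc $a$.} Suppose that $a$ leads to node $u$. Let $T'$ be the process formed by the arcs departing at $s+1$ or later, with its clock started at $s+1$. Without $a$, node $v$ is active by time $s+1+T'_v(A)$. A path through $a$ reaches $v$ no earlier than $s+1+T'_v(\{u\})$. The function $\ell$ is nondecreasing, $1$-Lipschitz, and constant from $t+1$ on. Hence $a$ decreases $\ell(T_v)$ by at most
\[
\min\{T'_v(A),t+1\}-\min\{T'_v(A\cup\{u\}),t+1\}.
\]
Apply~\eqref{eq:stable}.

\emph{(iii) $\E[\Gamma(N)\mid\F_s]\le1$.} Shift every arc that departs at time $s$ or later by one step into the future. The resulting configuration has no open arc departing at $s$, and its later arcs have their usual distribution. Every path survives with at most one extra waiting step, so each $T_v$ increases by at most $1$. Thus $z(\emptyset)\le M_s+1$.

The arcs belong to $N$ independently. By the Efron--Stein inequality~\cite[Theorem 3.1]{BLM}, with all expectations conditional on $\F_s$,
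\[
\Var(M_{s+1}\mid\F_s)\le\E\sum_{a\in N}\big(\Gamma(N)-\Gamma(N\setminus\{a\})\big)^2\le\beta\,\E[\Gamma(N)]\le\beta.
\]
Here (i) and (ii) show that each difference is at most $\beta$ and that the differences sum to at most $\Gamma(N)$. Summing over $s$ gives $\Var(Z)\le t\beta\le(t+1)^2/h$.

Since $Z=0$ with probability at least $\eta$, we have $\eta\,\E[Z]^2\le\Var(Z)$. On the other hand, $\E[Z]\ge(t+1-t')\sum_v\mu(v)f_t(A,v)$. The theorem follows.
\end{proof}

\section{Completing a Partial Seed Set}\label{sec:complete}

Fix an optimal set $S^*$ with exactly $k$ nodes, and call these nodes \emph{centers}. We assume that we know a number $\gamma$ with
\begin{equation}\label{eq:gamma}
\OPT\le\gamma\le(1+1/n)\OPT,
\end{equation}
since polynomially many guesses suffice. Put $\tau=\lceil8\gamma\rceil$, so that $\Pr[T(S^*,V)>\tau]\le1/8$.

We use two large absolute constants, $r_0$ and $K$, with $K$ chosen after $r_0$. The notation $O(\cdot)$ may hide dependence on both. The notation $o(\cdot)$ refers to $r\to\infty$ in this section and to $g\to\infty$ in the next, and depends on neither constant.

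\begin{definition}\label{def:promising}
A pair $(P,r)$ with $P\subseteq V$ and $1\le r\le k$ is \emph{promising} if
\begin{enumerate}
\item[(a)] some set $O$ with $|O|\le r$ has $D(P\cup O)\le K\gamma$, and
\item[(b)] some set $O'\subseteq S^*$ with $|O'|\le100r$ has $\Pr[T(P,S^*\setminus O')>32\tau]\le1/r$.
\end{enumerate}
\end{definition}

Condition (a) controls the number of seeds. Condition (b) is what makes the coefficient of $\log^*k$ equal to $1$. Let $\mathrm{size}(r)=r$ for $r\le r_0$, and $\mathrm{size}(r)=7r/6$ otherwise.

\begin{theorem}\label{thm:complete}
Algorithm~\ref{alg:complete} runs in polynomial time. Given a promising pair $(P,r)$, it returns with probability at least $1/2$ a set $B$ with $|B|\le\mathrm{size}(r)$ and $D(P\cup B)\le(\log^*r+O(1))\gamma$.
\end{theorem}

For $r\le r_0$ we try all sets of at most $r$ nodes, and condition (a) gives the result. In the rest of this section, $(P,r)$ is promising and $r>r_0$.

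\subsection{A First Solution}

\begin{lemma}\label{lem:first}
In polynomial time one can sample a set $B_0$ with $|B_0|\le3r\ln r$ such that $D(P\cup B_0)=O(\gamma)$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $t=\lceil100K\gamma\rceil$. For $x\in[0,1]^V$ with total mass $r$ and a world $\omega$, let $\psi(x,\omega)$ be the minimum of $1$ and all the masses $x(R_t(v))$ for which $R_t(v)\cap P=\emptyset$. By condition (a), the indicator of a set of $r$ nodes containing $O$ has $\E[\psi]\ge0.99$.

The function $\psi$ is $1$-Lipschitz in $x$ for the $\ell_1$ norm. By Hoeffding's inequality and a grid of $e^{O(n\log n)}$ points, polynomially many worlds estimate $\E[\psi]$ within $0.02$ for all $x$ at once. Maximizing the sample average is a linear program. Its solution $x$ has $\E[\psi]\ge0.95$. Call a world \emph{good} if $\psi(x,\omega)\ge1/2$; this has probability at least $0.9$.

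Let $B_0$ consist of $\lceil2r\ln(200r)\rceil$ independent draws from $x/r$, and let $A$ be the set activated by $P\cup B_0$ by time $t$. In a good world, each node lies outside $A$ with probability at most $1/(200r)$ over the draws. By Markov's inequality, the event that the world is good and $x(V\setminus A)\ge1/2$ has probability at most $0.01$. So, with probability at least $0.9$ over $B_0$, this event has conditional probability at most $0.1$.

Fix such a $B_0$. Then $x(V\setminus A)<1/2$ with probability at least $0.8$. When this happens, $A$ meets every reverse set of every good world. By Lemma~\ref{lem:restart}(a), all nodes are active by time $2t$ with probability at least $0.8\cdot0.9$. Lemma~\ref{lem:restart}(b) gives $D(P\cup B_0)\le4t$.
\end{proof}

\subsection{Shrinking a Solution}

We next replace a set $B$ by a smaller set that activates it. The greedy algorithm is applied to logarithms of failure probabilities, so that a constant-factor guarantee yields polynomially small failure probabilities. Let $c=3\cdot10^{-4}$.

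\begin{lemma}\label{lem:shrink}
Let $r\le r'\le101r$ and $r'<|B|\le3r\ln r$. Let $F$ be given by~\eqref{eq:F} for some $t_0$ and $t$. Suppose that some set $Q$ with $|Q|\le r'$ satisfies
\begin{equation}\label{eq:hyp}
\frac1{|B|}\sum_{v\in B}F(Q,v)\le r^{-1/5}.
\end{equation}
Then a polynomial-time procedure $\mathrm{Shrink}(B,r',t_0,t)$ finds a set $B'$ with
\[
\frac{|B'|}{r'}\le\ln\frac{|B|}{r'}+1.01
\qquad\text{and}\qquad F(B',v)\le r^{-c}\ \text{ for all }v\in B.
\]
\end{lemma}

\begin{proof}
Let $\alpha=(\ln r)/10$, $a_v(S)=\min\{1,-\alpha^{-1}\ln F(S,v)\}$, and $\Phi(S)=\sum_{v\in B}a_v(S)$. By Lemma~\ref{lem:submod}, $\Phi$ is monotone and submodular. Because of the truncation, it can be estimated to any inverse polynomial accuracy. By~\eqref{eq:hyp}, at most $r^{-1/10}|B|=o(r)$ nodes of $B$ have $F(Q,v)>r^{-1/10}$. Hence $\Phi(Q)\ge|B|-o(r)$.

Starting from $S=\emptyset$, take $j=\lceil r'\ln(|B|/r')\rceil$ greedy steps, each with gain within $1/n$ of the best. The best gain is always at least $(\Phi(Q)-\Phi(S))/r'$, as in~\cite{NWF}. So at the end
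\[
\Phi(Q)-\Phi(S)\le(1-1/r')^j|B|+j/n\le r'+o(r),
\]
and therefore $\sum_{v\in B}(1-a_v(S))\le r'+o(r)$.

Using the estimates, choose $L\subseteq B$ to contain every $v$ with $a_v(S)<0.003$ and no $v$ with $a_v(S)>0.005$. Then $|L|\le(r'+o(r))/0.995$, and $B'=S\cup L$ has the stated size. Nodes of $L$ have $F(B',v)=0$. The other nodes of $B$ have $F(B',v)\le e^{-0.003\alpha}=r^{-c}$.
\end{proof}

Waiting for all of $B$ to become active after each application of this lemma would cost a large constant multiple of $t$ each time. The next lemma shows that this constant is paid only once.

\begin{lemma}\label{lem:chain}
Let $F$ be given by~\eqref{eq:F}. Suppose that $F(B_{j+1},v)\le\phi$ for all $0\le j<J$ and $v\in B_j$. Then for all $v\in B_0$ and integers $i\ge1$,
\[
\Pr[\,T_v(P\cup B_J)>Jt+i(t+t_0)\,]\le(J\phi)^i.
\]
\end{lemma}

\begin{proof}
Run the time-expanded process from $P\cup B_J$. Let $e(d,i)$ be the maximum of $\Pr[T_v>dt+i(t+t_0)]$ over $v\in B_{J-d}$. Clearly $e(0,i)=0$ and $e(d,0)\le1$. We claim that
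\[
e(d,i)\le e(d-1,i)+\phi\,e(d,i-1)\qquad\text{for }d,i\ge1.
\]
Since $(d-1)^i+d^{i-1}\le d^i$, induction then gives $e(d,i)\le(d\phi)^i$.

Fix $v\in B_{J-d}$ and $s=dt+i(t+t_0)$. Let $\mathcal E$ be the event that $(v,s)$ is reachable from $(u,s-t)$ for some $u\in B_{J-d+1}$. On $\mathcal E$, take the first such $u$ in a fixed order. Both $\mathcal E$ and $u$ depend only on arcs departing at $s-t$ or later. If $\mathcal E$ holds and $T_v>s$, then $T_u>s-t$, which for fixed $u$ depends only on earlier arcs. This case has probability at most $e(d-1,i)$.

If $\mathcal E$ fails and $T_v>s$, then $(v,s)$ is reachable from neither $B_{J-d+1}\times\{s-t\}$ nor $P\times\{s-t-t_0\}$. This event has probability at most $\phi$ and is independent of $\F_{s-t-t_0}$. We also have $T_v>s-t-t_0$, which is an event of $\F_{s-t-t_0}$. So this case has probability at most $\phi\,e(d,i-1)$.
\end{proof}

\subsection{The Completion Algorithm}

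Set $\varepsilon=1/\ln r$ and
\[
t'_1=\lfloor(1+\varepsilon)\gamma\rfloor,\qquad t_1=\lfloor(1+\varepsilon)t'_1\rfloor,\qquad t_2=2\lceil2K\gamma\rceil,\qquad h=\lceil\sqrt r\rceil.
\]
Algorithm~\ref{alg:complete} aborts if a call to Shrink violates the size bound of Lemma~\ref{lem:shrink}. This bounds its running time on all inputs.

\begin{algorithm}[h]
\caption{Complete$(P,r,\gamma)$}\label{alg:complete}
\lIf{$r\le r_0$}{\Return the set $B$ with $|B|\le r$ of least estimated $D(P\cup B)$}
$B\gets$ the set $B_0$ of Lemma~\ref{lem:first}\;
\lWhile{$|B|>1010r$}{$B\gets\mathrm{Shrink}(B,\,101r,\,32\tau,\,t_1)$}
\lWhile{$|B|>1.16(r+h)$}{$B\gets\mathrm{Shrink}(B,\,r+h,\,0,\,t_2)$}
\Return $B$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Suppose that Lemma~\ref{lem:first} succeeds.

\emph{The first loop.} By Markov's inequality, $\Pr[T(S^*,V)\le t'_1]\ge\varepsilon/2$. Apply Theorem~\ref{thm:hubs} to $S^*$ with times $t'_1,t_1$ and $\mu$ uniform on the current $B$. Let $Q=O'\cup H$, so that $|Q|\le101r$. By condition (b), the head start of $P$ activates $S^*\setminus O'$ except with probability $1/r$. Hence $F(Q,v)\le1/r+f_{t_1}(S^*\cup H,v)$. Since $(t_1+1)/(t_1+1-t'_1)\le3/\varepsilon$, the average of $F(Q,v)$ over $B$ is at most
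\[
1/r+5\,\varepsilon^{-3/2}r^{-1/4}\le r^{-1/5}.
\]
Thus Lemma~\ref{lem:shrink} applies to every call. As $\ln M+1.01\le\log_2M$ for $M\ge10$, the loop makes $J\le\log^*r$ calls and produces sets $B_1,\dots,B_J$.

Apply Lemma~\ref{lem:chain} with $\phi=r^{-c}$ and $i=6/c$. Since $J\phi\le r^{-c/2}$ and $|B_0|\le r^2$, all of $B_0$ is active by time $Jt_1+i(t_1+32\tau)$ with probability at least $1-1/r$. We have $t_1\le(1+3\varepsilon)\gamma$ and $\varepsilon\log^*r=O(1)$. Lemma~\ref{lem:restart}(b) therefore gives
\[
D(P\cup B_J,B_0)\le\frac{Jt_1+O(\gamma)}{1-1/r}\le(\log^*r+O(1))\gamma.
\]

\emph{The second loop.} By condition (a), $P\cup O$ completes by time $t_2/2$ with probability at least $1/2$. Theorem~\ref{thm:hubs} shows that~\eqref{eq:hyp} holds with $Q=O\cup H$, because $3r^{-1/4}\le r^{-1/5}$. For $M\ge1.16$ we have $\ln M+1.01\le M-0.001$, so this loop makes $O(1)$ calls. Each call has $D(P\cup B',B)=O(\gamma)$, by Lemma~\ref{lem:restart}(b) with $j=3/c$ and a union bound over $B$.

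The final set has at most $1.16(r+h)\le7r/6$ nodes. Adding the times for the two loops and for $B_0$, by Lemma~\ref{lem:restart}(c), proves the theorem.
\end{proof}

\section{Meeting the Budget Exactly}\label{sec:budget}

It remains to find a promising pair $(P,r)$ with $|P|+\mathrm{size}(r)\le k$. We select $k$ nodes, called \emph{anchors}, each of which is meant to activate a different center. If some anchors fail to do so, we show that enough centers are redundant to make up for them.

\subsection{Selecting Anchors}

We choose anchors $v_1,\dots,v_k$ and disjoint \emph{cells} $C_1,\dots,C_k\subseteq V$ in order. At step $i$, let
\[
g_i=k-i+1,\qquad \kappa_i=\tfrac14\,g_i^{-1/8},\qquad C_{<i}=C_1\cup\dots\cup C_{i-1}.
\]
For each $v$, compute a set $U_i(v)$ of nodes that $v$ activates reliably:
\[
\{u:f_{2\tau}(\{v\},u)\le\kappa_i\}\ \subseteq\ U_i(v)\ \subseteq\ \{u:f_{2\tau}(\{v\},u)\le2\kappa_i\}.
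\]
Define
\[
\pi_i(v)=\Pr[\,R_{2\tau}(v)\subseteq U_i(v)\setminus C_{<i}\,].
\]
Choose $v_i$ to maximize $\pi_i$ within additive error $1/(8n)$, and let $C_i=U_i(v_i)\setminus C_{<i}$. Anchors may repeat, and cells may be empty.

Call index $i$ \emph{useful} if $C_i$ contains a center, and fix one such center $s_i$. Otherwise call $i$ \emph{wasted}. The centers $s_i$ are distinct.

\begin{lemma}\label{lem:anchors}
\begin{enumerate}
\item[(a)] For any set $I$ of useful indices, the seeds $\{v_i:i\in I\}$ activate $\{s_i:i\in I\}$ by time $32\tau$, except with probability at most $2^{-16}\sum_{i\in I}g_i^{-2}$. The expected time is $O(\gamma)$.
\item[(b)] The sum of $\pi_i(v_i)$ over the wasted indices is at most $1/7$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:restart}(b), $f_{32\tau}(\{v_i\},s_i)\le(2\kappa_i)^{16}=2^{-16}g_i^{-2}$. A union bound and the same lemma give (a).

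The event $R_{2\tau}(v_i)\subseteq C_i$ depends only on the delays of edges with head in $C_i$. Indeed, a path to $v_i$ from outside $C_i$ can be shortened to start at its last node outside $C_i$. Since the cells are disjoint, these events are independent. For a wasted index, the event implies $T(S^*,V)>2\tau$. So the product of $1-\pi_i(v_i)$ over wasted indices is at least $7/8$, and the sum in (b) is at most $\ln(8/7)\le1/7$.
\end{proof}

Let $w$ be the number of wasted indices. If $w=0$, the anchors activate all of $S^*$ in expected time $O(\gamma)$, so $D(\{v_1,\dots,v_k\})=O(\gamma)$. From now on we assume $w\ge1$.

\subsection{Redundant Centers}

We look at a step at which no node was a convincing anchor, but few indices had yet been wasted. Let $q=\lceil\sqrt{w/(2r_0)}\,\rceil$. Among the first $q$ wasted indices, let $i^*$ minimize $\pi_i(v_i)$. By Lemma~\ref{lem:anchors}(b) and the choice of $v_{i^*}$,
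\begin{equation}\label{eq:pi}
\pi_{i^*}(v)\le\frac1{7q}+\frac1{8n}\le\frac1{3q}\qquad\text{for all }v\in V.
\end{equation}
Write $g=g_{i^*}$, and let $b$ be the number of wasted indices before $i^*$. Then $b\le q-1<\sqrt{w/(2r_0)}\le w/2$. The other $w-b$ wasted indices are among the last $g$. Hence
\begin{equation}\label{eq:gb}
g\ge w/2\qquad\text{and}\qquad b<\sqrt{g/r_0}.
\end{equation}
Define
\[
P_0=\{v_i:i<i^*\},\qquad Y=S^*\setminus\{s_i:i<i^*\text{ useful}\}.
\]
Note that $|P_0|\le k-g$ and $|Y|=g+b$.

In the next two lemmas we assume $g>r_0$. Put $\phi=1/(3q)+g^{-1/16}$, so that $\phi\le1/2$. The first lemma says that almost every center in $Y$ can be activated without being seeded.

\begin{lemma}\label{lem:redundant}
There are sets $H\subseteq V$ and $Y_{\mathrm{bad}}\subseteq Y$, with $|H|\le\lceil\sqrt g\rceil$ and $|Y_{\mathrm{bad}}|=o(g)$, such that
\[
f_{4\tau}\big(P_0\cup H\cup(S^*\setminus\{y\}),\,y\big)\le\phi\qquad\text{for all }y\in Y\setminus Y_{\mathrm{bad}}.
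\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_{i^*}$. By~\eqref{eq:pi}, except with probability $1/(3q)$, the set $R_{2\tau}(y)$ contains a node that lies in $C_{<i^*}$ or outside $U_{i^*}(y)$. Let $\mu_y(u)$ be the probability that $u$ is the first such node in a fixed order. Restarting at time $2\tau$ shows that, for every seed set $A$,
\begin{equation}\label{eq:twostep}
f_{4\tau}(A,y)\le\frac1{3q}+\sum_u\mu_y(u)f_{2\tau}(A,u).
\end{equation}
Let $\mu$ be a probability distribution that is pointwise at least the average of $\mu_y$ over $y\in Y$. Theorem~\ref{thm:hubs} gives a set $H$ with $|H|\le\lceil\sqrt g\rceil$ and $\sum_u\mu(u)f_{2\tau}(S^*\cup H,u)\le3g^{-1/4}$.

Let $A_y=P_0\cup H\cup(S^*\setminus\{y\})$. If $u\in C_i$ for some $i<i^*$, then $f_{2\tau}(A_y,u)\le2\kappa_i\le2\kappa$. If $u\notin U_{i^*}(y)$, then $f_{2\tau}(\{y\},u)>\kappa$, and Lemma~\ref{lem:submod} gives
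\[
f_{2\tau}(A_y,u)\le\frac{f_{2\tau}(A_y\cup\{y\},u)}{f_{2\tau}(\{y\},u)}\le\frac{f_{2\tau}(S^*\cup H,u)}{\kappa}.
\]
So the sum in~\eqref{eq:twostep}, with $A=A_y$, has average at most $2\kappa+3g^{-1/4}/\kappa\le13g^{-1/8}$ over $y\in Y$. It exceeds $g^{-1/16}$ for at most $13g^{-1/16}|Y|=o(g)$ centers. These form $Y_{\mathrm{bad}}$.
\end{proof}

We need to remove many centers at once. For $X\subseteq Y$, let $A_X=P_0\cup H\cup(S^*\setminus X)$. Call $y\in X$ \emph{stranded} if $f_{4\tau}(A_X,y)>\phi^{1/4}$.

\begin{lemma}\label{lem:thin}
\begin{enumerate}
\item[(a)] Let $X$ contain each element of $Y$ independently, each with probability at most $\theta$. For $y\in Y\setminus Y_{\mathrm{bad}}$, the probability that $y$ is stranded, given $y\in X$, is at most $4\theta/3$.
\item[(b)] If $|X|\le150w^3$, then $A_X$ activates the non-stranded elements of $X$ in expected time $O(\gamma)$.
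\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\alpha=\ln(1/\phi)$. For $N\subseteq S^*\setminus\{y\}$, let
\[
a(N)=\min\{\alpha,-\ln f_{4\tau}(P_0\cup H\cup N,y)\}.
\]
This function is nonnegative, monotone and submodular, and $a(S^*\setminus\{y\})=\alpha$ by Lemma~\ref{lem:redundant}. Order the elements of $S^*\setminus\{y\}$, and give each its marginal gain over all its predecessors. By submodularity, $\alpha-a(S^*\setminus X)$ is at most the sum of the gains of the elements of $X\setminus\{y\}$. Its conditional expectation is thus at most $\theta\alpha$. It exceeds $3\alpha/4$ when $y$ is stranded, so Markov's inequality applies.

For (b), the definition of $q$ and~\eqref{eq:gb} give $\phi=O(w^{-1/16})$. Since also $\phi\le1/2$, there is a constant $j$ with $150w^3\phi^{j/4}\le1/2$. Apply Lemma~\ref{lem:restart}(b) and a union bound at time $4j\tau$.
\end{proof}

\subsection{Seed Set Selection and the Full Algorithm}

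For an index $i$ and $\theta\in(0,1]$, define a random set $P(i,\theta)$ as follows. Discard each of the indices $i,\dots,k$ independently with probability $\theta$, and take the anchors of all indices that remain. Let
\[
\Theta_i=\{1\}\cup\{100j/g_i: j\text{ an integer},\ 1\le j\le g_i/100\}.
\]

\begin{theorem}\label{thm:budget}
Suppose that $w\ge1$. There are $\theta\in\Theta_{i^*}$ and $1\le r\le k$ such that, with probability at least $1/2$, the set $P=P(i^*,\theta)$ makes $(P,r)$ promising and satisfies $|P|+\mathrm{size}(r)\le k$.
\end{theorem}

\begin{proof}
For condition (a) of Definition~\ref{def:promising}, it suffices by Lemma~\ref{lem:restart}(c) to show that $P\cup O$ activates $S^*$ in expected time $O(\gamma)$. The constants in this section do not depend on $K$, so we can then choose $K$ large enough. There are three cases.

\emph{Case 1: $g\le r_0$.} By~\eqref{eq:gb}, $b=0$, so $|Y|=g$. Take $\theta=1$, so that $P=P_0$, and let $r=g$ and $O=O'=Y$. Both conditions follow from Lemma~\ref{lem:anchors}(a), since $\sum_{i<i^*}g_i^{-2}\le1/g$. Also $|P|+\mathrm{size}(r)\le(k-g)+g=k$.

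\emph{Case 2: $r_0<g\le w^3$.} Take $\theta=1$, $P=P_0$, $r=\lfloor6g/7\rfloor$ and $O'=Y$. Then $\mathrm{size}(r)\le g$, and condition (b) holds as in Case 1.

To find $O$, let $X$ contain each element of $Y$ independently with probability $1/2$. Let $X'$ be its non-stranded part. By Lemma~\ref{lem:thin}(a),
\[
\E|X'|\ge\tfrac12\cdot\tfrac13\,\big(|Y|-|Y_{\mathrm{bad}}|\big).
\]
Fix an outcome that attains this bound, and put $O=H\cup(Y\setminus X')$. Since $|Y|=g+o(g)$, we have $|O|\le5g/6+o(g)\le r$. By Lemma~\ref{lem:anchors}(a), the set $P\cup O$ activates $A_X$ in expected time $O(\gamma)$. Since $|X|\le2g\le2w^3$, Lemma~\ref{lem:thin}(b) shows that $A_X$ activates $X'$ in expected time $O(\gamma)$. All centers are then active.

\emph{Case 3: $g>\max\{r_0,w^3\}$.} Take $\theta=100w/g\le100g^{-2/3}$ and $r=2w$. Here the hubs may be too many to include in $O$, so we activate them from the remaining centers. Let $I$ be the set of discarded indices, and let $X=\{s_i:i\in I\text{ useful}\}\subseteq Y$. Consider three events.
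\begin{enumerate}
\item[(i)] $50w\le|I|\le150w$. By Chebyshev's inequality, this has probability at least $0.96$.
\item[(ii)] At most $w$ elements of $X$ are stranded. By Lemma~\ref{lem:thin}(a), their expected number is at most $\theta|Y_{\mathrm{bad}}|+\frac43\theta^2g=w\cdot o(1)$. So this event has probability $1-o(1)$.
\item[(iii)] $\Pr[T(S^*\setminus X,H)>\tau]\le1/2$, where the probability is over the world. In each world with $T(S^*,V)\le\tau$, fix for each hub a center that reaches it by time $\tau$. The probability that $X$ contains one of these centers is at most $\theta|H|=o(1)$. So the probability in (iii), averaged over $X$, is at most $1/8+o(1)$. By Markov's inequality, (iii) holds with probability at least $3/4-o(1)$.
\end{enumerate}
With probability at least $1/2$, all three hold. Then $|P|+\mathrm{size}(r)\le k-50w+7w/3\le k$.

Let $Y_0$ consist of the $w$ centers that are not of the form $s_i$. Let $O$ consist of $Y_0$ and the stranded elements of $X$, so that $|O|\le r$. Starting from $P\cup O$, each of the following stages takes expected time $O(\gamma)$. First, $S^*\setminus X$ becomes active, by Lemma~\ref{lem:anchors}(a). Next, $H$ becomes active, by (iii) and Lemma~\ref{lem:restart}(b). Since $P_0\subseteq P$, all of $A_X$ is now active. Finally, the non-stranded elements of $X$ become active, by Lemma~\ref{lem:thin}(b). This proves condition (a).

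For condition (b), take $O'=Y_0\cup X\cup\{s_i:i\text{ useful},\ g_i\le w\}$, which has at most $152w\le100r$ elements. Every other center is $s_i$ for an index that was kept and has $g_i>w$. By Lemma~\ref{lem:anchors}(a), the failure probability is at most $2^{-16}/w\le1/r$.
\end{proof}

The algorithm does not know $i^*$ or $w$, so it tries all possibilities.

\begin{algorithm}[h]
\caption{MinTime$(G,k,\delta)$}\label{alg:main}
$\mathcal L\gets\emptyset$\;
\ForEach{$\gamma=(1+1/n)^j$ with $1\le\gamma\le2n\Delta$}{
  Compute the anchors, and add $\{v_1,\dots,v_k\}$ to $\mathcal L$\;
  \ForEach{$i,r\in\{1,\dots,k\}$ and $\theta\in\Theta_i$, each repeated $\lceil4\ln(2/\delta)\rceil$ times}{
    Sample $P\gets P(i,\theta)$\;
    Add $P\cup\mathrm{Complete}(P,r,\gamma)$ to $\mathcal L$, unless the call aborts\;
  }
}
\Return the set $S\in\mathcal L$ with $|S|\le k$ of least estimated $D(S)$\;
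\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
One of the values of $\gamma$ satisfies~\eqref{eq:gamma}. If $w=0$ for this value, the anchors form a feasible set with $D=O(\gamma)$. Otherwise, consider the parameters of Theorem~\ref{thm:budget}. By that theorem and Theorem~\ref{thm:complete}, each repetition yields, with probability at least $1/4$, a set of at most $k$ nodes with $D\le(\log^*k+O(1))\gamma$. All repetitions fail with probability at most $\delta/2$. The guess of $\gamma$ and the final comparison together lose a factor $1+O(1/n)$, which adds $O(1)$ to the ratio. The algorithm makes polynomially many calls, each taking polynomial time. This includes the exhaustive search, which examines $O(n^{r_0})$ sets.
\end{proof}

\section{Conclusion and Discussions}

We have determined, up to an additive constant and under the assumption of Theorem~\ref{thm:hard}, the best approximation ratio for minimum-time complete activation with independent delays of nondecreasing hazard rate. It is the same as for deterministic delays. The result also has a deadline form. If some $k$ seeds activate everyone by time $t$ with probability $1/2$, then $\OPT\le2t$ by Lemma~\ref{lem:restart}(b). Our seeds then activate everyone by time $4j(\log^*k+C)t$ with probability at least $1-2^{-j}$, for every $j\ge1$. Appendix~\ref{app:login} gives a corresponding approximation for the login model of~\cite{CLZ}.

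Two directions remain open. First, our constants are far too large for practical use, and a fast algorithm with a comparable guarantee would be valuable. Second, restarting depends on the hazard rate assumption. We do not know the approximability of the problem for heavy-tailed delays, or for edges that can fail permanently.

\appendix
\section*{Appendix}

\section{The van den Berg--Kahn Inequality}\label{app:bk}

We include the argument of~\cite{BK,BHK} in the directed form that we use.

\begin{lemma}\label{lem:bk}
In a finite directed graph with independently open arcs, fix a vertex $z$. Let $p(X)$ be the probability that no open path leads from the vertex set $X$ to $z$. Then $p(X)p(Y)\le p(X\cup Y)p(X\cap Y)$ for all $X,Y$.
\end{lemma}

\begin{proof}
We use induction on the number of vertices, and may assume $z\notin X\cup Y$. Let $Z=X\cap Y$. If $Z=\emptyset$, the claim is Harris's inequality for two decreasing events.

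Otherwise, delete $Z$. Let $p'$ refer to the remaining graph, and put $X'=X\setminus Z$ and $Y'=Y\setminus Z$. The set of remaining vertices that receive an open arc from $Z$ has a product distribution $\nu$. We have $p(X)=\sum_A\nu(A)p'(X'\cup A)$, and similarly for $Y$, $X\cup Y$ and $Z$. By induction, the monotonicity of $p'$, and the product form of $\nu$,
\[
\nu(A)p'(X'\cup A)\cdot\nu(B)p'(Y'\cup B)\le\nu(A\cup B)p'(X'\cup Y'\cup A\cup B)\cdot\nu(A\cap B)p'(A\cap B).
\]
The four functions theorem~\cite{AD} states that if nonnegative set functions satisfy $f_1(A)f_2(B)\le f_3(A\cup B)f_4(A\cap B)$ for all $A,B$, then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$. Applying it proves the claim.
\end{proof}

\section{Minimum-Time Complete Activation with Login Events}\label{app:login}

Consider the login model IC-L of~\cite{CLZ} with all influence probabilities equal to $1$. Node $v$ logs in independently at each time $t\ge0$ with probability $\ell_v>0$. A seed becomes active at its first login. Any other node becomes active at its first login strictly after one of its in-neighbors has become active.

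\begin{corollary}
In this model, for $k<n$, the minimum expected completion time with at most $k$ seeds has a randomized polynomial-time $O(1+\log^*k)$-approximation.
\end{corollary}

\begin{proof}
Let $L(S)$ be the completion time plus one, and let $L^*=\min_{|S|\le k}\E[L(S)]$. The completion time is at least $1$, so it suffices to approximate $L^*$. As in Lemma~\ref{lem:expand}, we may draw the waiting time of each node $v$ in advance, as an independent geometric variable $G_v\ge1$ with parameter $\ell_v$. The activation time of $v$ plus one is then the least sum of $G_u$ over the nodes of a path from $S$ to $v$. In particular, $\E[\max_vG_v]\le L^*$.

Split each $v$ into $v^-$ and $v^+$, joined by an edge $(v^-,v^+)$ with delay $G_v$. Replace each edge $(u,v)$ by $(u^+,v^-)$ with delay $1$. For $S^-=\{v^-:v\in S\}$ we have $\E[L(S)]\le D(S^-)\le2\E[L(S)]$. By Theorem~\ref{thm:main}, we can find at most $k$ seeds $S'$ in the new network with $D(S')\le2(\log^*k+C)L^*$. Let $S$ consist of the nodes that have a copy in $S'$. Then $S^-$ activates $S'$ by time $\max_vG_v$. Lemma~\ref{lem:restart}(c) gives $\E[L(S)]\le D(S^-)\le L^*+D(S')$, as required.
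\end{proof}

\end{document}
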